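\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\setlist[enumerate,1]{label=\arabic*)}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}[proposition]{Remark}
\newtheorem{algorithm}[proposition]{Algorithm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\bX}{\bm{X}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\Bnat}{B_n^{\mathrm{nat}}}
\newcommand{\Bsort}{B_n^{\mathrm{sort}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\N}{N}

\title{Exactly Optimal Stratified Importance Sampling\\ for Single- and Multi-Index Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stratified single-index importance sampling estimates an expectation by drawing an index once from each of $n$ strata and then drawing the input given the index. Hintz, Hofert, Lemieux and Taniguchi minimized the leading term of its variance and stated the optimum as $c^2/n+o(1/n)$, where $c$ is the mean conditional standard deviation of the output. We minimize the variance itself, for every $n$, assuming only that $c$ is finite. When the strata are ordered by the conditional signal-to-noise ratio, the solution is optimal among all importance sampling schemes with independent draws, for an index of any dimension. Its variance is $c^2/n+O(n^{-2}\log n)$ without any smoothness, and the logarithm is necessary. For outputs of one sign, letting a single weight depend on the other draws gives an unbiased estimator with nonnegative weights and variance at most $c^2/(n-1)$, which is also sharp. Both estimators are asymptotically normal without further moment conditions. In contrast, the previously proposed density can have infinite variance for every $n$ in a Gaussian linear model.
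\end{abstract}

\noindent\textbf{Keywords}\quad Importance sampling, stratified sampling, single-index model, balanced sampling, rare events

\section{Introduction}

Importance sampling (IS) and stratified sampling (SS) are often combined to estimate $\mu=\E(\Psi(\bX))$, where $\bX$ is high-dimensional and $\Psi(\bX)$ is integrable, for instance the indicator of a large portfolio loss. Both techniques are easier to apply to an index $T=T(\bX)$ than to $\bX$ itself. Glasserman et al.\ (1999) stratify a linear index of a Gaussian vector, Etor\'e et al.\ (2011) optimize the allocation of the sample along such an index, and Hintz et al.\ (2021) allow any univariate index and any proposal density $g$. If $f$ is the density of $T$, their stratified single-index IS (SSIS) estimator is
\[
\hat\mu_n=\frac1n\sum_{i=1}^n\Psi(\bX_i)\frac{f(T_i)}{g(T_i)}.
\]
Here $T_i$ is drawn from $g$ conditioned on the $i$th of $n$ intervals of $g$-probability $1/n$, and $\bX_i$ is drawn from the law of $\bX$ given $T=T_i$, independently over $i$.

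Let $m(t)$ and $v(t)$ be the mean and standard deviation of $\Psi(\bX)$ given $T=t$, and let $c=\E(v(T))$. The main result of Hintz et al.\ (2021, Proposition~2.3) concerns $\Psi$ of one sign with $\P(v(T)=0,\,m(T)\ne0)=0$. It identifies $g=vf/c$ as the optimal density, with variance $c^2/n+o(1/n)$, and gives asymptotic normality under an additional moment condition of order $2+\delta$. This density minimizes only the leading term. The neglected term depends on $m$, comes with no rate, and can be infinite. We show that it is infinite in the linear model of that paper, at both parameter values considered there.

Our contribution is to solve the optimization problem exactly. We find the variance-minimizing SSIS density for every $n$, with no condition on the sign of $\Psi$, on the zeros of $v$ or on higher moments. We then optimize over all schemes with independent draws and allow $T$ to be a vector. The optimum is again stratified, now along the scalar $m(T)/v(T)$. If $m\ge0$ and $c>0$, its variance $\Bsort$ satisfies
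\begin{equation}\label{eq:main}
\frac{c^2}{n}\le\Bsort\le\frac{c^2}{n-2-\frac13\arsinh(n\mu/c)}
\end{equation}
whenever the last denominator is positive. This bound involves neither smoothness nor dimension, and the rarity of an event enters only through $\mu/c$. If one weight may depend on the other draws, the denominator improves to $n-1$. These results and their relation to earlier work are in Section~\ref{sec:var}.

Like the result they improve, ours describe the best calibration for given conditional moments. They use $m$ as well as $v$; for an indicator, both are determined by the conditional probability of the event. In Section~\ref{sec:cal} we give explicit strata and bound the effect of calibration errors. In Section~\ref{sec:ex} we analyze the linear model and show that neither the logarithm in~\eqref{eq:main}, nor the loss of one sample in $n-1$, nor the use of $m$ can be avoided. Section~\ref{sec:con} concludes, and the proofs are in the appendix.

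\section{Variance analysis and optimal calibration for finite $n$}\label{sec:var}

\subsection{Notation and definitions}

Let $T$ take values in $\IR^k$, $k\ge1$, with density $f$. Fix a version of the law of $\bX$ given $T=t$ with finite $m$ and $v$, and put $a=\sqrt{m^2+v^2}$ and $\Omega=\{af>0\}$. Our only standing assumption is
\[
0<\bar a:=\E(a(T))<\infty.
\]
The first inequality excludes $\Psi(\bX)=0$. Since $v\le a\le|m|+v$, the second is equivalent to $c<\infty$. In particular, $\Var(\Psi(\bX))$ may be infinite.

A \emph{rule} consists of random nodes and real weights $(T_i,W_i)$, $i=1,\dots,n$. Given these, the $\bX_i$ are drawn independently from the laws of $\bX$ given $T=T_i$, and the estimator is $\hat\mu_n=\sum_iW_i\Psi(\bX_i)$. The rule is \emph{independent} if the $n$ pairs $(T_i,W_i)$ are. It is \emph{proper} if $\E\sum_i|W_i|a(T_i)<\infty$ and
\[
\E\sum_{i=1}^nW_ih(T_i)=\E(h(T))\quad\text{for all measurable $h$ with $|h|\le a$.}
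\]
SSIS is an independent rule. It is proper if and only if $g>0$ almost everywhere on $\Omega$, and for $\Psi$ of one sign this is the same as being unbiased. Other independent proper rules are SS with arbitrary measurable strata and allocations, and multiple IS (Veach and Guibas, 1995).

A proper rule is unbiased, and its variance, possibly infinite, is
\begin{equation}\label{eq:var}
\Var(\hat\mu_n)=\E\sum_{i=1}^nW_i^2v^2(T_i)+\Var\Big(\sum_{i=1}^nW_im(T_i)\Big).
\end{equation}
Since $\E\sum_iW_iv(T_i)=c$, the Cauchy--Schwarz inequality shows that the first term is at least $c^2/n$.

For measurable $I\subseteq\Omega$, let $A(I)=\int_Iaf$, $M(I)=\int_Imf$, $S(I)=\int_Ivf$ and
\[
B(I)=A(I)^2-M(I)^2=\int_I(a-m)f\,\int_I(a+m)f.
\]
A partition $I_1,\dots,I_n$ of $\Omega$ defines the density
\begin{equation}\label{eq:gn}
g_n(t)=\frac{a(t)f(t)}{nA(I_i)},\quad t\in I_i,\quad i=1,\dots,n.
\end{equation}
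Its \emph{partition rule} draws the $T_i$ independently, each from $g_n$ conditioned on $I_i$, and uses $W_i=A(I_i)/a(T_i)$. This rule is proper and has variance $\sum_iB(I_i)$. Splitting a stratum never increases this sum. We may therefore always discard null strata and split others to obtain $n$ strata with $A(I_i)>0$.

The strata will be governed by
\[
\theta=\arsinh(m/v)\in[-\infty,\infty].
\]
On $\Omega$ we have $m/a=\tanh\theta$ and $v/a=1/\cosh\theta$, and $a\pm m=ve^{\pm\theta}$ where $v>0$. We consider two orders on $\Omega$. The \emph{natural order}, for $k=1$, is that of the real line. The \emph{sorted order}, for any $k$, ranks points by $\theta$ and breaks ties by their first coordinate. In either order the points tied with a given point form a null set. Hence the coordinate $u=A(\{t':t'\preceq t\})$ maps the measure $af\,\rd t$ to Lebesgue measure on $(0,\bar a)$. Up to a null set, $\theta$ is a function of $u$, which is nondecreasing in the sorted order. We identify an interval of values of $u$ with its preimage in $\Omega$, and define
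\[
B_n=\min\Big\{\sum_{i=1}^nB(I_i):\ I_1,\dots,I_n\text{ is a partition into intervals}\Big\}.
\]
The minimum exists because the sum is continuous in the cut points. We write $\Bnat$ or $\Bsort$ to specify the order. The two agree if $k=1$ and $m/v$ is monotone.

Geometrically, the running integrals of $(a-m)f$ and $(a+m)f$ trace a monotone plane curve. The variance $B(I)$ is the area of the box spanned by an arc of this curve, and $B_n$ is the least total area of a chain of $n$ such boxes covering it.

\subsection{Optimal densities}

We first identify the optimal estimators.

\begin{proposition}[Variance-optimal SSIS for every $n$]\label{prop:exact}
Let $n\ge1$.
\begin{enumerate}
\item For $k=1$, the smallest variance of a proper SSIS estimator is $\Bnat$. It is attained by the density~\eqref{eq:gn} of a minimizing partition in the natural order.
\item For every $k$, the smallest variance of an independent proper rule is $\Bsort$. It is attained by the partition rule of a minimizing partition in the sorted order.
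\end{enumerate}
\end{proposition}

By~\eqref{eq:var}, $B_n\ge c^2/n$. The next result bounds the gap.

\begin{proposition}[Size of the optimal variance]\label{prop:size}
Suppose that $c>0$.
\begin{enumerate}
\item In either order, $nB_n\to c^2$. Every sequence of partition rules with $n\Var(\hat\mu_n)\to c^2$ satisfies $\sqrt n(\hat\mu_n-\mu)\overset{\mathrm d}{\to}\N(0,c^2)$.
\item In either order, if $\theta$ is finite and has total variation $\Theta<3n$ as a function of $u$, then
\[
B_n\le\frac{c^2}{n-\Theta/3}.
\]
\item Let $j=1$ if $m$ has one sign and $j=2$ otherwise, and put
\[
\Lambda_n=\arsinh\big(n\,\E|m(T)|/c\big),\qquad d_n=1+j(1+\Lambda_n/3).
\]
Then $\Bsort\le c^2/(n-d_n)$ whenever $n>d_n$. In particular, $\Bsort=c^2/n+O(n^{-2}\log n)$.
\end{enumerate}
\end{proposition}

\begin{remark}
\leavevmode
\begin{enumerate}
\item Let $k=1$ and let $\Psi$ be an indicator whose conditional probability $p=m$ is monotone. Then $m/v=\sqrt{p/(1-p)}$ is monotone, so optimal SSIS is optimal among all independent proper rules and satisfies~\eqref{eq:main}. For $n=5000$ and $\mu/c\le100$ we have $d_n<7$, however small $\mu$ is.
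\item Within a stratum the optimal density is proportional to $af$. By the proof of Proposition~\ref{prop:exact}, $vf/c$ can be exactly optimal only if $|m|/v$ is constant on each of its strata.
\item The rules above remain unbiased where $v=0$ and $m\ne0$. If $c=0$, then $\Bsort=0$ for $n\ge j$.
\item Hintz et al.\ (2021, Section~5) propose multi-index structures as a direction for further work. For such an index, the optimal independent rule draws the whole vector $T$, but its strata are ordered by the single index $\theta(T)$, and the bound does not deteriorate with $k$.
\end{enumerate}
\end{remark}

\subsection{Balanced weights}

A small amount of dependence removes the logarithm. We sample proportionally to $vf$ where $m/v$ is below a threshold and spend one node on the remaining region. The weight of that node cancels the second term in~\eqref{eq:var}. The threshold is chosen so that this weight stays nonnegative and adds little noise.

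\begin{algorithm}[Balanced SSIS]\label{alg:bal}
Suppose that $m\ge0$, $\mu>0$, $c>0$ and $n\ge2$, and use the sorted order.
\begin{enumerate}
\item Put $\lambda(u)=S((0,u))/(n-1)$ and
\[
u^*=\sup\{u\in(0,\bar a):\lambda(u)\sinh\theta(u)<M((u,\bar a))\},\qquad\lambda=\lambda(u^*).
\]
Split $(0,u^*)$ into intervals $I_1,\dots,I_{n-1}$ with $S(I_i)=\lambda$, and let $I_n=(u^*,\bar a)$.
\item Independently, draw $T_i$ from the density $vf/\lambda$ on $I_i$ for $i<n$, and $T_n$ from the density $mf/M(I_n)$ on $I_n$.
\item Use the weights
\[
W_i=\frac{\lambda}{v(T_i)},\quad i<n,\qquad W_n=\frac{M(\Omega)-\sum_{i<n}W_im(T_i)}{m(T_n)}.
\]
\end{enumerate}
\end{algorithm}

\begin{proposition}[Variance of balanced SSIS]\label{prop:bal}
Algorithm~\ref{alg:bal} defines a proper rule with nonnegative weights. For every $n\ge2$,
\[
\frac{c^2}{n}\le\Var(\hat\mu_n)\le\frac{c^2}{n-1}.
\]
Moreover, $\sqrt n(\hat\mu_n-\mu)\overset{\mathrm d}{\to}\N(0,c^2)$ as $n\to\infty$.
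\end{proposition}

\begin{remark}
\leavevmode
\begin{enumerate}
\item Balanced SSIS with $n+1$ evaluations is thus at least as accurate as every proper rule with $n$ evaluations, whatever the dependence among its nodes and weights.
\item Multiplying $m$ and $v$ by two positive constants changes neither the strata, nor the laws of the nodes, nor the weights. Only the shapes of $m$ and $v$ are needed, so the appearance of $M(\Omega)$ in Step~3) does not presuppose knowledge of $\mu$.
\item If $m\le0$, apply the algorithm to $-\Psi$.
\end{enumerate}
\end{remark}

\subsection{Connection to other IS and SS techniques}

The lower bound $c^2/n$ is classical; see Neyman (1934) and Godambe and Joshi (1965). Etor\'e et al.\ (2011, Propositions~1 and~2) obtain the limit $c^2$ under integrability conditions, with few strata relative to $n$. Carpentier and Munos (2012) obtain it for fractional allocations when $m$ and $v$ are square integrable. For $\beta$-H\"older $m$ and $v$ on $[0,1]^k$, they bound the optimal variance on $K$ cubes by $c^2/n+O(K^{-\beta/k}/n)$. They also learn the allocation online, which we do not attempt. The limit $c^2$ is therefore well known. What we add is the exact optimum and sharp remainders that hold for every problem.

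Without stratification, the optimality of $g\propto af$ is in Chen and Choe (2019, Lemma~1), Hintz et al.\ (2021, Proposition~2.1) and Llorente et al.\ (2022). We apply it within each stratum. The optimization of stratum boundaries goes back to Dalenius (1950); see Singh and Sukhatme (1972) for sampling proportional to a given size variable, and Park et al.\ (2024) for stochastic simulation. Optimal partitions that are consecutive in a scalar ranking occur in Chakravarty et al.\ (1982) and, for randomized experiments, in Bai (2022). Box covers are used by Novak (1992) and Gaillard et al.\ (2023) to integrate and approximate monotone functions. There the curve is the graph of the integrand, whereas ours is built from two conditional moments of an arbitrary output.

The idea of making $\sum_iW_im(T_i)$ constant comes from balanced survey sampling; see Deville and Till\'e (2004). Nedyalkova and Till\'e (2008) show that a balanced design with inclusion probabilities proportional to $v$ is optimal. Such a design need not exist, and Proposition~\ref{prop:bal} shows that in our setting its absence costs at most one evaluation. Finally, the difference estimator of Cassel et al.\ (1976), which uses $m(T)$ as a control variate, attains $c^2/n$ exactly. It lies outside the class studied here: it contains $\mu$ itself as an additive term, needs the scale of $m$, and can be negative when $\Psi\ge0$.

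\section{Calibration in practice}\label{sec:cal}

\subsection{Finding the strata}

The bound $c^2/(n-d_n)$ does not require solving the minimization that defines $B_n$. The proof of Proposition~\ref{prop:size} shows that the following strata achieve it.

\begin{algorithm}[Explicit strata]\label{alg:strata}
Suppose that $c>0$ and $n>d_n$, and use the sorted order.
\begin{enumerate}
\item Make each of $\{\theta>\Lambda_n\}$ and $\{\theta<-\Lambda_n\}$ a stratum. Let $J$ be the remaining interval.
\item If $J$ is not null, put $\lambda=S(J)/(n-j-j\Lambda_n/3)$ and cut $J$ where
\[
u\mapsto S(J\cap(0,u))/\lambda+\big(\theta(u)-\inf\nolimits_J\theta\big)/3
\]
crosses an integer.
\item Apply the partition rule.
\end{enumerate}
\end{algorithm}

\subsection{Using estimated moments}

In practice $m$ and $v$ are replaced by a working model $(\hat m,\hat v)$, for example one fitted to independent pilot runs. We regard it as fixed, with $\hat v\ge0$, and suppose that it satisfies the standing assumption. Hats denote quantities computed from it.

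\begin{proposition}[Effect of calibration errors]\label{prop:rob}
Consider an independent rule that is proper for the working model and has variance $\hat V$ under it. If $\delta\ge0$ and
\[
(m-\hat m)^2+(v-\hat v)_+^2\le\delta^2\hat v^2
\]
everywhere, then the rule is proper for the true problem and $\Var(\hat\mu_n)\le(1+\delta)^2\hat V$.

In particular, let $\Psi$ be an indicator with true and working conditional probabilities $p,\hat p\in(0,1)$ such that $|\logit p-\logit\hat p|\le\eta$. Then Algorithm~\ref{alg:strata}, calibrated with $\hat p$, is unbiased and has variance at most $e^{2\eta}c^2/(n-\hat d_n)$.
\end{proposition}

Thus $m$ has to be known only to within a fraction of the noise level. A fixed accuracy costs a fixed factor, uniformly in $n$ and in the rarity of the event.

\section{Examples}\label{sec:ex}

Throughout this section $k=1$ and $\Psi$ is an indicator with conditional probability $p(t)$. Hence $m=p$, $v=\sqrt{p(1-p)}$ and $\tanh\theta=\sqrt p$.

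\subsection{Linear model example}

As in Hintz et al.\ (2021, Section~4.1), let $L=\alpha T+\sqrt{1-\alpha^2}\,Z$ with independent standard normal $T$ and $Z$ and $0<\alpha<1$, and let $\Psi=\I_{\{L>l\}}$. Put $\gamma=\alpha^2/(2-\alpha^2)$ and
\[
\kappa(r,r')=1-2(r'-r)+\int_r^{r'}x^{\gamma}\,\rd x\int_r^{r'}x^{-\gamma}\,\rd x,\qquad
D(\gamma)=\inf\sum_{i=1}^\infty\kappa(r_{i-1},r_i),
\]
where the infimum is over unbounded sequences $0=r_0\le r_1\le\cdots$.

\begin{proposition}[SSIS in the linear model]\label{prop:lin}
Fix $l\in\IR$.
\begin{enumerate}
\item SSIS with $g=vf/c$ satisfies $n^\eta|\hat\mu_n-\mu|\to\infty$ in probability for every $\eta>1-\gamma$. If $\alpha^2>2/3$, its variance is infinite for every $n$.
\item The optimal SSIS variance is
\[
\Bnat=\Bsort=\frac{c^2}{n}+\big(D(\gamma)+o(1)\big)\frac{c^2}{n^2},\qquad\gamma^2\le D(\gamma)<\infty.
\]
\end{enumerate}
\end{proposition}

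Here $\Psi\ge0$ and $v>0$ everywhere. The variance formula in Proposition~2.3 of Hintz et al.\ (2021) therefore needs a further hypothesis, such as the moment condition they impose for asymptotic normality. For their values $\alpha^2=0.7$ and $\alpha^2=0.99$, the exponent $1-\gamma$ equals $6/13$ and $2/101$. In both cases the density $vf/c$ gives a slower rate of convergence than plain Monte Carlo. The density~\eqref{eq:gn} instead loses only a bounded number of evaluations relative to $c^2/n$.

\subsection{Least favorable problems}

Any measurable $p$ with values in $[0,1]$ arises from $\bX=(T,U)$ and $\Psi=\I_{\{U\le p(T)\}}$, where $U$ is uniform and independent of $T$. Such problems already show that our bounds are sharp.

\begin{proposition}[Sharpness]\label{prop:sharp}
\leavevmode
\begin{enumerate}
\item Let $n\ge1$ and $2\le K\le4n$. There are problems with nondecreasing $p$, arbitrarily small $\mu$ and $\Theta=\Lambda_n=K$ on which every independent proper rule satisfies
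\[
\Var(\hat\mu_n)\ge\frac{c^2}{n}+\frac{K-2}{8}\,\frac{c^2}{n^2}.
\]
\item Let $p$ take values in $\{0,1/2,1\}$, with $\P(p(T)=1/2)=2\varepsilon$ and $\P(p(T)=1)=3\varepsilon$, where $0<\varepsilon\le1/5$. For every $n\ge2$, every proper rule satisfies $\Var(\hat\mu_n)\ge c^2/(n-1)$.
\item Let $T$ be uniform on $(0,1)$. For $z\in(1/2,1)$, let $p_z=\frac12\I_{(0,1/2]}+\I_{(z,1)}$, so that $v$ does not depend on $z$. Every rule that is proper for all these problems satisfies $\sup_z\Var(\hat\mu_n)\ge c^2/n+n^{-4/3}/192$.
\end{enumerate}
\end{proposition}

Taking $K=\arsinh n$ in Part~1) shows that the order $n^{-2}\log n$ is attained in the worst case over problems with $\mu=c$. On the problem in Part~2), balanced SSIS is exactly optimal among all proper rules for every $n\ge2$. By Part~3), no calibration based on $f$ and $v$ alone can satisfy~\eqref{eq:main} for all problems.

\section{Concluding remarks}\label{sec:con}

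We determined the variance-minimizing SSIS density for every sample size, and the best independent rule for an index of any dimension. Relative to the bound $c^2/n$, independent sampling loses a logarithmic number of evaluations in the worst case. For outputs of one sign, dependent weights reduce the worst-case loss to exactly one evaluation.

These statements concern rules that draw the $\bX_i$ conditionally independently, so they do not limit what quasi-Monte Carlo can gain in the remaining coordinates. They also do not count the cost of fitting the working model. The best constant in front of the logarithm remains open; for $m\ge0$, our bounds place it between $1/8$ and $1/3$.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
For an independent proper rule, the variables $Z_i=W_i\Psi(\bX_i)$ are independent and $\E(Z_i^2)=\E(W_i^2a^2(T_i))$. Hence
\begin{equation}\label{eq:Zi}
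\Var(Z_i)\ge\big(\E(|W_i|a(T_i))\big)^2-\big(\E(W_im(T_i))\big)^2,
\end{equation}
with equality if and only if $|W_i|a(T_i)$ is almost surely constant.

1) For proper SSIS with strata $I_i$, intersected with $\Omega$, the right side of~\eqref{eq:Zi} is $B(I_i)$. So the variance is at least $\Bnat$. Conversely, \eqref{eq:gn} gives mass $1/n$ to each interval of a minimizing partition. SSIS with this density is therefore the partition rule, whose variance is $\Bnat$.

2) Let $b=m/a\in[-1,1]$ on $\{a>0\}$. Define the finite measures $\nu=af\,\rd t$ and $\nu_i(E)=\E(W_i^+a(T_i)\I_E(T_i))$. Factor the right side of~\eqref{eq:Zi} and use $|w|a\pm wm\ge w^+(a\pm m)\ge0$ to obtain
\[
\Var(Z_i)\ge\int(1-b)\,\rd\nu_i\int(1+b)\,\rd\nu_i.
\]
Properness with $h=a\I_E$ gives $\sum_i\nu_i\ge\nu$. Multiply each $\nu_i$ by the density of $\nu$ with respect to $\sum_i\nu_i$. This density is at most one, so the last inequality is preserved, and we may assume $\sum_i\nu_i=\nu$. With $A_i=\int\rd\nu_i$ and $M_i=\int b\,\rd\nu_i$, we have
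\[
\Var(\hat\mu_n)\ge\sum_{i=1}^n(A_i^2-M_i^2),\qquad\sum_{i=1}^nA_i=\bar a.
\]
Relabel so that $M_1\le\dots\le M_n$. Let $I_1,\dots,I_n$ be consecutive intervals in the sorted order with $A(I_i)=A_i$. For each $q$, the measure $\sum_{i\ge q}\nu_i$ is at most $\nu$. It has the same mass as the restriction of $\nu$ to $I_q\cup\dots\cup I_n$, which is where $b=\tanh\theta$ is largest. Thus $R_q=\sum_{i\ge q}(M(I_i)-M_i)$ is nonnegative, and $R_1=0$. Convexity and summation by parts give
\[
\sum_{i=1}^n\big(M(I_i)^2-M_i^2\big)\ge2\sum_{i=1}^nM_i\big(M(I_i)-M_i\big)=2\sum_{q=2}^n(M_q-M_{q-1})R_q\ge0.
\]
Therefore $\Var(\hat\mu_n)\ge\sum_iB(I_i)\ge\Bsort$. The partition rule of a minimizing partition attains this value.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:size}]
1) Split $(0,\bar a)$ into $N$ intervals $J_q$ of equal length, and let $b_N$ be the step function of the averages of $\tanh\theta$ over them. By Lebesgue's differentiation theorem and dominated convergence,
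\[
c_N:=\sum_{q=1}^N\sqrt{B(J_q)}=\int_0^{\bar a}\sqrt{1-b_N^2}\,\rd u\longrightarrow\int_0^{\bar a}\frac{\rd u}{\cosh\theta}=c.
\]
For $n>N$, split $J_q$ into $n_q=\lfloor(n-N)\sqrt{B(J_q)}/c_N\rfloor+1$ intervals with equal integrals of $(a-m)f$. Their values of $B$ sum to $B(J_q)/n_q$, and $\sum_qn_q\le n$. Hence $B_n\le c_N^2/(n-N)$. Letting $n\to\infty$ and then $N\to\infty$ gives $nB_n\to c^2$.

Now consider partition rules with $n\Var(\hat\mu_n)\to c^2$. Put $\rho_n=vf/g_n$ on $\{vf>0\}$, over which the following integrals are taken. The first term in~\eqref{eq:var} equals $n^{-1}\int\rho_nvf$ and is at least $c^2/n$. So $\int\rho_nvf\to c^2$, and the second term in~\eqref{eq:var} is $o(1/n)$. Since $\int vf/\rho_n\le1$,
\[
\int\frac{(\rho_n-c)^2}{\rho_n}\,vf\le\int\rho_nvf-c^2\longrightarrow0.
\]
The Cauchy--Schwarz inequality then gives $\int|\rho_n-c|vf\to0$.

It remains to verify the Lindeberg condition for the independent centered variables $\sqrt nW_i(\Psi(\bX_i)-m(T_i))$, whose variances sum to $\int\rho_nvf$. Where $v>0$, put
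\[
\zeta=\frac{\Psi(\bX)-m(T)}{v(T)},\qquad\tau(t,x)=\E(\zeta^2\I_{\{|\zeta|>x\}}\mid T=t).
\]
Then $\tau\le1$, and $\tau(t,x)$ decreases to zero as $x\to\infty$. For $\eta>0$, splitting at $\rho_n=2c$ bounds the Lindeberg sum as
\[
\int\rho_n\,\tau(t,\eta\sqrt n/\rho_n)\,vf\le2\int|\rho_n-c|vf+2c\int\tau\big(t,\eta\sqrt n/(2c)\big)\,vf.
\]
The last integral tends to zero by dominated convergence, which proves asymptotic normality.

2) Suppose that $\theta$ has oscillation $\varphi<\infty$ on $I$, and let $\theta_0$ be the midpoint of its range. We have $B(I)=\int_Ie^{\theta-\theta_0}vf\int_Ie^{\theta_0-\theta}vf$. The Cauchy--Schwarz and arithmetic-geometric mean inequalities give $S(I)\le\sqrt{B(I)}\le\int_I\cosh(\theta-\theta_0)vf$. Thus
\begin{equation}\label{eq:kant}
S(I)^2\le B(I)\le S(I)^2\cosh^2(\varphi/2),
\end{equation}
where the upper bound is Kantorovich's inequality. Next, comparing power series gives $\sinh x\le xe^{x^2/6}$ for $x>0$. Hence
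\[
\coth^2x\ge1+x^{-2}e^{-x^2/3}\ge\tfrac23+x^{-2}\ge\tfrac{3}{2x}.
\]
With $x=\varphi/2$ this yields
\begin{equation}\label{eq:third}
(1-\varphi/3)\cosh^2(\varphi/2)\le1.
\end{equation}

Let $J$ be a nonempty open interval on which $\theta$ is finite with total variation at most $\Theta$, and let $N>\Theta/3$ be an integer. Put $\lambda=S(J)/(N-\Theta/3)$. Let $\Theta(u)$ be the variation of $\theta$ on $J\cap(0,u]$, and put
\[
H(u)=S(J\cap(0,u))/\lambda+\Theta(u)/3,\quad u\in J.
\]
This function is increasing with values in $(0,N]$. So the sets $I_i=\{i-1<H\le i\}$, $i=1,\dots,N$, are intervals, possibly empty, that partition $J$. On a compact subinterval $I$ of $I_i$, the increment of $H$ is at most one, and it is at least $S(I)/\lambda$ plus a third of the oscillation of $\theta$ on $I$. Exhausting $I_i$ by such subintervals gives $S(I_i)\le\lambda(1-\varphi_i/3)$, where $\varphi_i$ is the oscillation on $I_i$. By \eqref{eq:kant} and~\eqref{eq:third}, $B(I_i)\le\lambda S(I_i)$. Summing,
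\begin{equation}\label{eq:J}
\sum_{i=1}^NB(I_i)\le\frac{S(J)^2}{N-\Theta/3}.
\end{equation}
The claim is the case $J=(0,\bar a)$ and $N=n$.

3) If $\Lambda_n=0$, then $\theta=0$ almost everywhere and Part~2) applies. Otherwise, at most $j$ of the two intervals $\{\theta>\Lambda_n\}$ and $\{\theta<-\Lambda_n\}$ are not null. Each satisfies $A(I)\le|M(I)|\coth\Lambda_n$, and so $B(I)\le M(I)^2/\sinh^2\Lambda_n$. Together they contribute at most
\[
(\E|m(T)|)^2/\sinh^2\Lambda_n=c^2/n^2.
\]
On the remaining interval, $\theta$ is monotone with variation at most $j\Lambda_n$. By~\eqref{eq:J} with $N=n-j$, this interval contributes at most $c^2/x$, where $x=n-d_n+1\in(1,n]$. Finally,
\[
\frac1x+\frac1{n^2}\le\frac1x+\frac1{x(x-1)}=\frac1{n-d_n}.
\]
The strata used here are those of Algorithm~\ref{alg:strata}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bal}]
The function $r=\sinh\theta=m/v$ is nonnegative and nondecreasing in $u$. It is finite near $0$ because $c>0$, and positive near $\bar a$ because $\mu>0$. So $\lambda(u)$ and $M((u,\bar a))$ are positive on $(0,\bar a)$. The function $\lambda(u)r(u)-M((u,\bar a))$ is nondecreasing, negative near $0$ and positive near $\bar a$. Hence $0<u^*<\bar a$. Write $M_*=M(I_n)$ and $S_*=S(I_n)$. Monotonicity of $r$ and continuity of $\lambda(u)$ and $M((u,\bar a))$ give
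\begin{equation}\label{eq:thr}
r\le M_*/\lambda\ \text{ on }(0,u^*),\qquad r\ge M_*/\lambda\ \text{ on }I_n.
\end{equation}
In particular, $v>0$ on the first set and $m>0$ on the second.

Let $\xi=\lambda\sum_{i<n}r(T_i)-(\mu-M_*)$, so that $W_n=(M_*-\xi)/m(T_n)$. Then $\xi$ has mean zero and is independent of $T_n$. By monotonicity and~\eqref{eq:thr}, the oscillations of $r$ on $I_1,\dots,I_{n-1}$ sum to at most $M_*/\lambda$. Thus $\xi$ takes values in an interval of length $M_*$. It follows that $|\xi|\le M_*$ and $\E(\xi^2)\le M_*^2/4$, and so $W_n\ge0$. For $|h|\le a$ we have $\E(W_ih(T_i))=\int_{I_i}hf$ for every $i$, using independence when $i=n$. The rule is therefore proper, and the lower bound follows from~\eqref{eq:var}.

By construction $\sum_iW_im(T_i)=\mu$, so the second term in~\eqref{eq:var} vanishes. The first $n-1$ nodes contribute $(n-1)\lambda^2$ to the first term. By~\eqref{eq:thr}, the last node contributes
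\[
\E\big((M_*-\xi)^2\big)\,\frac1{M_*}\int_{I_n}\frac{vf}{r}\le\frac54M_*^2\cdot\frac{\lambda S_*}{M_*^2}=\frac54\lambda S_*.
\]
Since $(n-1)\lambda=c-S_*$, we conclude that
\[
\Var(\hat\mu_n)\le\frac{(c-S_*)(c+S_*/4)}{n-1}\le\frac{c^2}{n-1}.
\]

For asymptotic normality, write $\hat\mu_n-\mu=\sum_iW_i(\Psi(\bX_i)-m(T_i))$. By~\eqref{eq:thr}, $S_*\le\lambda\le c/(n-1)$. So $n\lambda\to c$, and the last summand has variance $O(n^{-2})$. The others are independent and centered, each with variance $\lambda^2$. With $\tau$ as in the previous proof, their Lindeberg sum after scaling by $\sqrt n$ is at most $n\lambda\int\tau(t,\eta/(\sqrt n\lambda))\,vf$. This tends to zero by dominated convergence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rob}]
Put $\Delta_1=m-\hat m$ and $\Delta_2=(v-\hat v)_+$. The triangle inequality in the plane gives $a\le\hat a+\delta\hat v\le(1+\delta)\hat a$, so the rule is proper for the true problem. Consider the seminorm defined by
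\[
\|(h_1,h_2)\|^2=\sum_{i=1}^n\Big(\Var(W_ih_1(T_i))+\E(W_i^2h_2^2(T_i))\Big).
\]
By independence and~\eqref{eq:var}, $\Var(\hat\mu_n)=\|(m,v)\|^2$ and $\hat V=\|(\hat m,\hat v)\|^2$. As $0\le v\le\hat v+\Delta_2$,
\[
\|(m,v)\|\le\hat V^{1/2}+\|(\Delta_1,\Delta_2)\|,\qquad
\|(\Delta_1,\Delta_2)\|^2\le\delta^2\,\E\sum_iW_i^2\hat v^2(T_i)\le\delta^2\hat V.
\]
This proves the first claim.

For an indicator, put $x=p/\hat p$ and $y=(1-p)/(1-\hat p)$. Expanding the squares gives
\[
(p-\hat p)^2+(v-\hat v)^2=\hat v^2(\sqrt x-\sqrt y)^2,\qquad v^2=xy\,\hat v^2.
\]
The number $1$ lies between $x$ and $y$, and $|\log(x/y)|\le\eta$. So we may take $1+\delta=e^{\eta/2}$, and $xy\ge e^{-\eta}$ gives $\hat c^2\le e^\eta c^2$. The second claim follows from $\hat V\le\hat c^2/(n-\hat d_n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lin}]
With $\Phi$ the standard normal distribution function, $p(t)=\Phi((\alpha t-l)/\sqrt{1-\alpha^2})$. Put $\omega=\alpha^2/(1-\alpha^2)$. Mills' ratio gives $p'/(1-p)\sim\omega t$ as $t\to\infty$. Hence
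\[
\theta'(t)=\frac{p'}{2\sqrt p\,(1-p)}\sim\frac{\omega t}{2},\qquad-(\log(vf))'(t)\sim\Big(1+\frac\omega2\Big)t.
\]
By l'H\^opital's rule, $z(t):=\int_t^\infty vf\sim v(t)f(t)/((1+\omega/2)t)$. Write $\theta(t)=\vartheta(z(t))$. Then $\vartheta$ is smooth and decreasing on $(0,c)$, with $\vartheta(c-)=0$ and
\begin{equation}\label{eq:rv}
-z\vartheta'(z)\longrightarrow\frac{\omega}{2+\omega}=\gamma,\quad z\downarrow0.
\end{equation}
In particular, $\vartheta(z)\sim\gamma\log(1/z)$, and $\vartheta_n(x):=\vartheta(cx/n)-\vartheta(c/n)\to-\gamma\log x$ for every $x>0$.

1) The last summand of the estimator is $Z_n=c\Psi(\bX_n)/(nv(T_n))$, where $z(T_n)=cU/n$ with $U$ uniform on $(0,1)$. Its second moment is $(c/n)\int_0^{c/n}\cosh^2\vartheta(z)\,\rd z$. This is infinite if $\gamma>1/2$, that is, if $\alpha^2>2/3$.

For any $\alpha$, we have $\P(\Psi(\bX_n)=1)\to1$, and $1/v\sim e^\theta/2$ as $t\to\infty$. With $\beta_n=ce^{\vartheta(c/n)}/(2n)=n^{\gamma-1+o(1)}$, it follows that $Z_n/\beta_n\to U^{-\gamma}$ in distribution. The limit law is continuous, so the distribution functions converge uniformly. Since $Z_n$ is independent of the other summands, for every $C>0$ and $\eta>1-\gamma$,
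\[
\P(|\hat\mu_n-\mu|\le Cn^{-\eta})\le\sup_{x\in\IR}\P\big(|Z_n/\beta_n-x|\le Cn^{-\eta}/\beta_n\big)\longrightarrow0.
\]

2) The two orders agree because $p$ is increasing. Put
\[
\kappa_n(r,r')=1-2(r'-r)+\int_r^{r'}e^{-\vartheta_n}\int_r^{r'}e^{\vartheta_n}.
\]
The change of variables $x=nz/c$ gives
\[
D_n:=\frac{n^2B_n}{c^2}-n=\min_{0=r_0\le\dots\le r_n=n}\ \sum_{i=1}^n\kappa_n(r_{i-1},r_i).
\]
Let $h=r'-r$ and let $\varphi\le\infty$ be the oscillation of $\vartheta_n$ on $(r,r')$. As in~\eqref{eq:kant},
\begin{equation}\label{eq:kap}
(h-1)^2\le\kappa_n(r,r')\le(h-1)^2+h^2\sinh^2(\varphi/2).
\end{equation}
The same bounds hold for $\kappa$ with $\varphi=\gamma\log(r'/r)$. They show that $\kappa\ge0$ and $\kappa(i-1,i)=O(i^{-2})$. Also $\kappa(0,r)=1-2r+r^2/(1-\gamma^2)\ge\gamma^2$. Hence $\gamma^2\le D(\gamma)<\infty$.

Fix $\gamma'\in(\gamma,1)$ and $R\ge1$. By~\eqref{eq:rv}, $|\vartheta_n(x)|\le\gamma'|\log x|$ on $(0,R]$ for large $n$. Dominated convergence gives $e^{\pm\vartheta_n}\to x^{\mp\gamma}$ in $L^1(0,R)$. Thus $\kappa_n\to\kappa$ uniformly on bounded sets.

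For the upper bound, take a sequence $(r_i)$ as in the definition of $D(\gamma)$ and fix $q$ with $r_q\ge1$. Keep $r_0,\dots,r_q$ and split $(r_q,n)$ into $n-q$ intervals of equal length $h$. For large $n$ we have $1/2\le h\le2$, and $(n-q)(h-1)^2=(q-r_q)^2/(n-q)\to0$. Choose $z_0\in(0,c/2)$ with $-z\vartheta'(z)\le1$ on $(0,2z_0]$. For large $n$, a new interval with left endpoint $r\le nz_0/c$ has $\varphi\le2/r$. So the terms $h^2\sinh^2(\varphi/2)$ of these intervals sum to at most $C/r_q$, with an absolute constant $C$. On the other new intervals, the oscillations sum to at most $\vartheta(z_0)$, and they tend to zero uniformly because $\vartheta$ is uniformly continuous on $[z_0,c)$. Their terms therefore sum to $o(1)$. By~\eqref{eq:kap},
\[
\limsup_{n\to\infty}D_n\le\sum_{i=1}^q\kappa(r_{i-1},r_i)+C/r_q.
\]
Letting $q\to\infty$ and taking the infimum gives $\limsup D_n\le D(\gamma)$.

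For the lower bound, take minimizing cut points along a subsequence on which $D_n$ tends to its lower limit. By~\eqref{eq:kap} their increments are uniformly bounded. Along a diagonal subsequence, the $i$th cut point therefore converges to some $r_i$ for each $i$. Fatou's lemma gives $\sum_i\kappa(r_{i-1},r_i)\le\liminf D_n<\infty$. This forces $r_i-r_{i-1}\to1$, so $(r_i)$ is unbounded and $D(\gamma)\le\liminf D_n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
1) On $(0,n)$, let $\theta(t)=\theta_0+4(t-n+K/4)_+$ and $p=\tanh^2\theta$. As $\theta_0$ increases from $0$ to $\infty$, the integral $\int_0^n\sinh\theta$ increases continuously from $(\cosh K-1)/4<\sinh K$ to $\infty$. Choose $\theta_0>0$ so that it equals $\sinh K$. Let $f=\lambda/v$ on $(0,n)$, with $\lambda>0$ small enough that its mass is less than one. Spread the remaining mass over $(-1,0)$, where we set $p=0$. Then $c=n\lambda$ and $\mu=\lambda\sinh K$. So $\Theta=\Lambda_n=K$, and $\mu$ is as small as we please.

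By Proposition~\ref{prop:exact}, it suffices to consider a partition of $(0,n)$ into $n$ intervals $I_i$. Let $\ell_i$ be the length of $I_i$, and $h_i$ that of $I_i\cap(n-K/4,n)$. Since $\cosh x\ge1+x^2/2$,
\[
\frac{B(I_i)}{\lambda^2}=\iint_{I_i\times I_i}\cosh(\theta(t)-\theta(t'))\,\rd t\,\rd t'\ge\ell_i^2+\frac43h_i^4.
\]
As $\sum_i\ell_i=n$, we get $\sum_iB(I_i)/\lambda^2\ge n+\sum_iE_i$, where $E_i=(\ell_i-1)^2+\frac43h_i^4$. Note that $\frac43h^4\ge h^2-\frac3{16}$. If $h_i=\ell_i$, this gives
\[
E_i-h_i/2\ge2(h_i-\tfrac58)^2+\tfrac1{32}>0.
\]
If $h_i=0$, then $E_i\ge h_i/2$ trivially. At most one interval falls under neither case, and for it $E_i\ge h_i^2-\frac3{16}\ge h_i/2-\frac14$. Since $\sum_ih_i=K/4$, we obtain $\sum_iE_i\ge(K-2)/8$. Substituting $\lambda=c/n$ proves the claim.

2) Here $c=\varepsilon$ and $\mu=4c$. Put $\lambda=c/(n-1)$, $s_i=W_iv(T_i)$, $s=\sum_is_i$ and
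\[
Q=\Big(\sum_{i=1}^nW_im(T_i)-\mu\Big)^2+\sum_{i=1}^n(s_i-\lambda)^2-\lambda^2.
\]
Since $\E(s)=c$, \eqref{eq:var} gives $\E(Q)=\Var(\hat\mu_n)-c^2/(n-1)$. It suffices to show that $Q\ge0$. This is clear if some $s_i=0$. Otherwise every node has $m=v=1/2$, so that $\sum_iW_im(T_i)=s$. Then
\[
Q\ge(s-\mu)^2+\frac{(s-n\lambda)^2}{n}-\lambda^2\ge\frac{(\mu-n\lambda)^2}{n+1}-\lambda^2=\lambda^2\Big(\frac{(3n-4)^2}{n+1}-1\Big),
\]
which is nonnegative for $n\ge2$.

3) Here $c=1/4$ and $\mu=5/4-z$. Let $N$ be the number of nodes outside $(0,1/2]$, and let $\bar N=\E(N)$. As $v$ vanishes at these nodes, the Cauchy--Schwarz inequality shows that $\bar N<n$ and that the first term in~\eqref{eq:var} is at least
\[
\frac{c^2}{n-\bar N}\ge\frac{c^2}{n}+\frac{\bar N}{16n^2}.
\]
The second term is $\E(F(z)^2)$, where $F(z)=\sum_iW_ip_z(T_i)-5/4+z$. The nodes cut $(1/2,1)$ into at most $N+1$ intervals, on each of which $F$ is affine with slope one. An interval of length $\ell$ contributes at least $\ell^3/12$ to $\int F^2$. By convexity and Jensen's inequality,
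\[
\sup_z\E(F(z)^2)\ge2\,\E\int_{1/2}^1F(z)^2\,\rd z\ge\E\frac1{48(N+1)^2}\ge\frac1{48(\bar N+1)^2}.
\]
If $\bar N\ge n^{2/3}$, the first term exceeds $c^2/n$ by at least $n^{-4/3}/16$. Otherwise $\bar N+1\le2n^{2/3}$, and the last bound is at least $n^{-4/3}/192$.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bai, Y. (2022), Optimality of matched-pair designs in randomized controlled trials, \emph{American Economic Review}, 112.
\item Carpentier, A. and Munos, R. (2012), Minimax number of strata for online stratified sampling given noisy samples, arXiv:1205.4095.
\item Cassel, C. M., S\"arndal, C.-E. and Wretman, J. H. (1976), Some results on generalized difference estimation and generalized regression estimation for finite populations, \emph{Biometrika}, 63.
\item Chakravarty, A. K., Orlin, J. B. and Rothblum, U. G. (1982), A partitioning problem with additive objective with an application to optimal inventory groupings for joint replenishment, \emph{Operations Research}, 30.
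\item Chen, Y.-C. and Choe, Y. (2019), Importance sampling and its optimality for stochastic simulation models, \emph{Electronic Journal of Statistics}, 13.
\item Dalenius, T. (1950), The problem of optimum stratification, \emph{Skandinavisk Aktuarietidskrift}, 33.
\item Deville, J.-C. and Till\'e, Y. (2004), Efficient balanced sampling: the cube method, \emph{Biometrika}, 91.
\item Etor\'e, P., Fort, G., Jourdain, B. and Moulines, E. (2011), On adaptive stratification, \emph{Annals of Operations Research}, 189. Numbering follows arXiv:0809.1135.
\item Gaillard, P., Gerchinovitz, S. and de Montbrun, \'E. (2023), Adaptive approximation of monotone functions, arXiv:2309.07530.
\item Glasserman, P., Heidelberger, P. and Shahabuddin, P. (1999), Asymptotically optimal importance sampling and stratification for pricing path-dependent options, \emph{Mathematical Finance}, 9.
\item Godambe, V. P. and Joshi, V. M. (1965), Admissibility and Bayes estimation in sampling finite populations I, \emph{Annals of Mathematical Statistics}, 36.
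\item Hintz, E., Hofert, M., Lemieux, C. and Taniguchi, Y. (2021), Single-index importance sampling with stratification, arXiv:2111.07542.
\item Llorente, F., Martino, L., Read, J. and Delgado-G\'omez, D. (2022), Optimality in noisy importance sampling, arXiv:2201.02432.
\item Nedyalkova, D. and Till\'e, Y. (2008), Optimal sampling and estimation strategies under the linear model, \emph{Biometrika}, 95.
\item Neyman, J. (1934), On the two different aspects of the representative method, \emph{Journal of the Royal Statistical Society}, 97.
\item Novak, E. (1992), Quadrature formulas for monotone functions, \emph{Proceedings of the American Mathematical Society}, 115.
\item Park, J., Byon, E., Ko, Y. M. and Shashaani, S. (2024), Strata design for variance reduction in stochastic simulation, manuscript.
\item Singh, R. and Sukhatme, B. V. (1972), Optimum stratification in sampling with varying probabilities, \emph{Annals of the Institute of Statistical Mathematics}, 24.
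\item Veach, E. and Guibas, L. J. (1995), Optimally combining sampling techniques for Monte Carlo rendering, \emph{Proceedings of SIGGRAPH '95}.
\end{list}

\end{document}
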